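# A POLYNOMIAL LAST-ITERATE RATE FOR VARIABLE-PARAMETER PROJECTION ALGORITHMS FOR MONOTONE SPLIT VARIATIONAL INEQUALITIES IN $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

**Keywords:** Split variational inequality problem, metric projection, viscosity approximation, last iterate, rate of asymptotic regularity.

**Abstract:** We consider consistent split variational inequality problems with monotone Lipschitz operators and an unknown in $\mathbb R^n$, together with a class of projection algorithms containing that of Thang and Loan. Step sizes and relaxation parameters may change arbitrarily within fixed admissible ranges, and the viscosity weights are $O(k^{-a})$ with $0<a\le1$. We prove that the residual of the $N$-th iterate is $O(N^{-a2^{-c_0n}})$, where $c_0$ is a large absolute constant. No error bound is assumed. The implied constant depends only on the parameter ranges, the Lipschitz constants and an initial radius. For affine operators and affine constraint sets we obtain the exponent $a2^{-n}$. An example shows that this exponent cannot be improved for weights of order $k^{-a}$, so the exponential dependence on $n$ is unavoidable.

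## 1 INTRODUCTION

Let $C\subseteq\mathcal H_1$ and $Q\subseteq\mathcal H_2$ be nonempty closed convex subsets of real Hilbert spaces, and let $F:\mathcal H_1\to\mathcal H_2$ be bounded and linear. Given operators $A$ on $\mathcal H_1$ and $B$ on $\mathcal H_2$, the split variational inequality problem of Censor et al. [1] is to

$$\text{find } u^*\in\Omega:=S_{(A,C)}\cap F^{-1}\big(S_{(B,Q)}\big),\tag{SVIP}$$

where $S_{(A,C)}=\{u^*\in C\mid\langle Au^*,u-u^*\rangle\ge0\ \ \forall u\in C\}$, and likewise for $S_{(B,Q)}$.

Thang and Loan [2] proved strong convergence of a viscosity algorithm for the (SVIP) and studied numerically how its speed depends on the parameters. Their proof uses Maingé's lemma [3] and allows the relaxation parameter $\beta_k$ to move freely in a compact subinterval of $(0,1)$. It does not say how nearly the $N$-th iterate solves the problem.

Three kinds of quantitative results are available for methods of this type.

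- Summing a descent inequality bounds the *smallest* residual among the first $N$ iterates, as in Monteiro and Svaiter [4]. Later residuals may be much larger.
- Rates for the *last* iterate are known for stationary or nearly stationary iterations, such as the constant-step extragradient method [5] and cyclic projections [6]. The closest results are those of Dinis and Pinto [7] and Leuştean and Pinto [8] on the alternating Halpern–Mann iteration. They require $\sum_k|\beta_{k+1}-\beta_k|<\infty$.
- Freely varying weights are allowed by Borwein et al. [9] and Liu and Lourenço [10]. Their rates require an error bound and depend on its constants.

In this paper we show that, when $\mathcal H_1=\mathbb R^n$, a uniform polynomial rate for the last iterate needs neither slow variation of the parameters nor an error bound (Theorem 3.1). Extragradient and Tseng steps are included, so $A$ and $B$ need only be monotone and Lipschitz continuous. To our knowledge, no such estimate was known even for the algorithm of [2]. For affine problems we find the exact exponent (Theorems 3.2 and 4.1). The lower bound also shows that no uniform rate exists if the dimension is unrestricted.

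The proof tests the descent inequality at earlier iterates, a device familiar from Shamir and Zhang [11]. The new ingredient is geometric: a sequence of distinct points of $\mathbb R^n$ whose steps never move away from any point preceding the current one has only $O(n)$ terms (Lemma 3.1). This condition differs from self-contractedness [12], where the reference point lies in the future. The last step of that lemma is the standard trace bound for the rank, used in a similar way by Alon [13].

## 2 PRELIMINARIES

Let $\mathcal H$ be a real Hilbert space, and let $P_C$ be the metric projection onto a nonempty closed convex set $C\subseteq\mathcal H$. For $x,y\in\mathcal H$ and $\beta\in[0,1]$,

$$2\langle x,y\rangle=\|x+y\|^2-\|x\|^2-\|y\|^2,\tag{2.1}$$

$$\|\beta x+(1-\beta)y\|^2=\beta\|x\|^2+(1-\beta)\|y\|^2-\beta(1-\beta)\|x-y\|^2.\tag{2.2}$$

We fix $\kappa\in(0,1/4]$ and $L\ge2$. The letter $K$ denotes positive constants that depend only on $\kappa$ and $L$ and may change from line to line.

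**Lemma 2.1** (see [14]). *The mapping $P_C$ is nonexpansive. For $y\in C$, one has $y=P_Cx$ exactly when $\langle x-y,u-y\rangle\le0$ for all $u\in C$.*

**Definition 2.1.** An operator $A:\mathcal H\to\mathcal H$ is monotone if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$. It is $\eta$-inverse strongly monotone if this inner product is always at least $\eta\|Ax-Ay\|^2$.

For a monotone $L$-Lipschitz operator $A$, put

$$g_{A,C}(x)=\|x-P_C(x-Ax)\|.$$

This function is $(2+L)$-Lipschitz and vanishes exactly on $S_{(A,C)}$.

**Definition 2.2.** Let $A$ be monotone and $L$-Lipschitz, let $\lambda\in[\kappa,1/\kappa]$, and write $y=P_C(x-\lambda Ax)$. An *admissible step* for $(A,C)$ is one of the following mappings:

(I) $\Phi x=y$, provided that $A$ is $\eta$-inverse strongly monotone and $\lambda\le2\eta$;

(II) $\Phi x=P_C(x-\lambda Ay)$, provided that $\lambda L\le1-\kappa$;

(III) $\Phi x=y-\lambda(Ay-Ax)$, provided that $\lambda L\le1-\kappa$.

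Step (II) is due to Korpelevich [15] and step (III) to Tseng [16].

**Lemma 2.2** (see [1, 15, 16] for (a) and [17, Section 10.3] for (b)). *Let $x\in\mathcal H$.*

(a) *Every admissible step satisfies $\|\Phi x-u\|\le\|x-u\|$ for all $u\in S_{(A,C)}$.*

(b) *For $\lambda>0$, $\ \min\{1,\lambda\}\,g_{A,C}(x)\le\|x-P_C(x-\lambda Ax)\|\le\max\{1,\lambda\}\,g_{A,C}(x)$.*

The next lemma extends (a) to approximate solutions.

**Lemma 2.3.** *For every admissible step and all $x,z\in\mathcal H$,*

$$\kappa^2g_{A,C}(x)\le\|x-\Phi x\|\le2\kappa^{-1}g_{A,C}(x),\tag{2.3}$$

$$\|\Phi x-z\|\le\|x-z\|+Kg_{A,C}(z).\tag{2.4}$$

*Proof.* In all three cases $\|\Phi x-y\|\le(1-\kappa)\|x-y\|$. Hence (2.3) follows from Lemma 2.2(b).

Put $z'=P_C(z-Az)$ and $\xi=z-z'-Az+Az'$, so that $\|\xi\|\le(1+L)g_{A,C}(z)$. By Lemma 2.1, $z'\in S_{(A',C)}$ for the operator $A'x=Ax-\xi$. Let $\Phi'$ be the step of the same type and step size for $A'$. It is admissible, and its formula gives $\|\Phi x-\Phi'x\|\le2\lambda\|\xi\|$. By Lemma 2.2(a),

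$$\|\Phi x-z\|\le2\lambda\|\xi\|+\|x-z'\|+\|z'-z\|\le\|x-z\|+2g_{A,C}(z)+2\lambda\|\xi\|.$$

This proves (2.4). ∎

## 3 MAIN RESULTS

**Assumption 3.1.**

(A1) $\mathcal H_1=\mathbb R^n$, and $\mathcal H_2$ is any real Hilbert space.

(A2) $A$ and $B$ are monotone and $L$-Lipschitz on $\mathcal H_1$ and $\mathcal H_2$, and $\|F\|\le L$.

(A3) $T:\mathcal H_1\to\mathcal H_1$ is a contraction with coefficient $\tau\in[0,1)$.

(A4) $\Omega\ne\emptyset$.

For a fixed $a\in(0,1]$, the parameters are subject to

$$0\le\alpha_k\le\min\{1,\kappa^{-1}(k+1)^{-a}\};\tag{$\alpha$}$$

$$\kappa\le\beta_k\le1-\kappa;\tag{$\beta$}$$

$$\kappa\le\gamma_k\le\kappa^{-1},\qquad\gamma_k\|F\|^2\le1-\kappa.\tag{$\gamma$}$$

**Algorithm 1**

**Step 0.** Choose $x^0\in\mathcal H_1$ and put $k:=0$.

**Step 1.** Choose an admissible step $\Phi_k$ for $(A,C)$ and put $u^k=\beta_kx^k+(1-\beta_k)\Phi_kx^k$.

**Step 2.** Choose an admissible step $\Psi_k$ for $(B,Q)$ and put $v^k=\Psi_k(Fu^k)$.

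**Step 3.** Put $w^k=u^k+\gamma_kF^*(v^k-Fu^k)$.

**Step 4.** Put $x^{k+1}=\alpha_kTx^k+(1-\alpha_k)w^k$.

**Step 5.** Increase $k$ by one and return to Step 1.

Every choice may depend on the earlier iterates. The algorithm of [2] is the case of steps (I) with constant $\lambda$ and $\gamma$, and the weights used in its experiments satisfy $(\alpha)$. The choice $\alpha_k\equiv0$, for which we take $a=1$, includes a relaxed form of the method of [1].

Fix $\bar u\in\Omega$ and define

$$R=\max\Big\{\|x^0-\bar u\|,\frac{\|T\bar u-\bar u\|}{1-\tau}\Big\},\qquad r(x)=g_{A,C}(x)+g_{B,Q}(Fx).$$

The residual $r$ is $K$-Lipschitz and vanishes exactly on $\Omega$.

**Theorem 3.1.** *There is an absolute constant $c_0$ with the following property. Under Assumption 3.1 and the conditions $(\alpha)$, $(\beta)$, $(\gamma)$, every sequence generated by Algorithm 1 satisfies*

$$r(x^N)\le KR\,N^{-a\theta_n}\quad\text{for all }N\ge1,\qquad\text{where }\theta_n=2^{-c_0n}.$$

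The proof gives $c_0=120000$, a value we have not tried to optimize. It rests on a geometric lemma and a general proposition about sequences.

**Lemma 3.1.** *Let $\ell\ge40000n$ and $\varepsilon>0$. Suppose that $p_0,\dots,p_\ell\in\mathbb R^n$ satisfy*

$$\|p_i-p_k\|^2\le\|p_i-p_j\|^2+\varepsilon\qquad(0\le i<j<k\le\ell).\tag{3.1}$$

*Then $\|p_j-p_\ell\|^2<\ell\varepsilon$ for some $j<\ell$.*

*Proof.* Translate so that $p_\ell=0$, and suppose that $\|p_j\|^2\ge\ell\varepsilon$ for all $j<\ell$. For $j<\ell$ put

$$s_j=p_j-p_{j+1},\qquad\delta_j=\max_{k\ge j}\|p_k\|,\qquad v_j=s_j/\delta_j.$$

The numbers $\delta_j$ are nonincreasing, and $\delta_j^2\ge\ell\varepsilon$. We will show that the Gram matrix of the $v_j$ has rank greater than $n$.

*1. The vectors $v_j$ have length of order one.*

By (3.1), $\|p_j-p_k\|^2\le\|s_j\|^2+\varepsilon$ for all $k\ge j$. Since $\|p_k\|\le\|p_k-p_j\|+\|p_j-p_\ell\|$, we get

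$$\delta_j^2\le4\|s_j\|^2+4\varepsilon\le4\|s_j\|^2+\delta_j^2/2.$$

Also $\|s_j\|\le2\delta_j$. Thus

$$1/8\le\|v_j\|^2\le4.\tag{3.2}$$

*2. Points at different scales satisfy a Bessel inequality.*

Fix $i<\ell$. For integers $t\ge0$, put $\rho_t=2^{-t}\delta_i$ and

$$I_t=\{j\mid i<j<\ell,\ \rho_t/2<\delta_j\le\rho_t\}.$$

These sets partition $\{i+1,\dots,\ell-1\}$. Below, $t$ ranges only over indices with $I_t\neq\emptyset$, and for these $\rho_t^2\ge\ell\varepsilon$. Let $j(t)=\min I_t$ and $q_t=p_{j(t)}/\rho_t$, so that $\|q_t\|\le1$.

If $t<t'$, then $j(t)<j(t')$. Applying (3.1) to $(j(t),j(t'),\ell)$ gives

$$2\langle p_{j(t)},p_{j(t')}\rangle\le\|p_{j(t')}\|^2+\varepsilon\le2\rho_{t'}^2.$$

Hence $\langle q_t,q_{t'}\rangle\le2^{-|t-t'|}$ for all $t,t'$. For nonnegative coefficients it follows that $\|\sum c_tq_t\|^2\le3\sum c_t^2$. Splitting real coefficients into positive and negative parts gives $\|\sum c_tq_t\|^2\le6\sum c_t^2$. By duality,

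$$\sum_t\langle p_i,q_t\rangle^2\le6\|p_i\|^2\le6\delta_i^2.\tag{3.3}$$

*3. The normalized decrements of the distance from $p_i$ are square summable.*

For $i<j<\ell$, put $G_{ij}=\|p_i-p_j\|^2-\|p_i-p_{j+1}\|^2$. By (3.1), $G_{ij}\ge-\varepsilon$, so $|G_{ij}|\le G_{ij}+2\varepsilon$. Telescoping gives

$$\begin{aligned}
\sum_{j\in I_t}|G_{ij}|&\le\sum_{j=j(t)}^{\ell-1}(G_{ij}+2\varepsilon)\le\|p_i-p_{j(t)}\|^2-\|p_i\|^2+2\ell\varepsilon\\
&\le3\rho_t^2+2\rho_t|\langle p_i,q_t\rangle|.
\end{aligned}$$

Since $\delta_j>\rho_t/2$ on $I_t$, this and (3.3) yield

$$\sum_{j=i+1}^{\ell-1}\frac{G_{ij}^2}{\delta_j^2}\le\sum_t\big(6\rho_t+4|\langle p_i,q_t\rangle|\big)^2\le72\sum_t\rho_t^2+192\delta_i^2\le288\delta_i^2.\tag{3.4}$$

*4. The rank estimate.*

For $j\ge i+2$ we have $2\langle s_i,s_j\rangle=G_{i+1,j}-G_{ij}$. Using (3.4) for $i$ and $i+1$, together with $\delta_{i+1}\le\delta_i$, we obtain

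$$\sum_{j\ge i+2}\langle v_i,v_j\rangle^2\le288.$$

Let $\Gamma$ be the Gram matrix of $v_0,\dots,v_{\ell-1}$. By (3.2), its trace is at least $\ell/8$, and each entry has square at most $16$. Therefore

$$\operatorname{tr}(\Gamma^2)\le\ell\big(16+2(16+288)\big)=624\ell.$$

As $\Gamma$ has at most $n$ nonzero eigenvalues, the Cauchy–Schwarz inequality gives $(\operatorname{tr}\Gamma)^2\le n\operatorname{tr}(\Gamma^2)$. Thus $\ell\le39936n$, a contradiction. ∎

**Proposition 3.1.** *Let $b\ge1$ and $m\ge1$. Suppose that $z^0,\dots,z^m\in\mathbb R^n$ and $r_0,\dots,r_m\in[0,b]$ satisfy*

(P1) $\sum_{k<m}r_k^2\le b^2$;

(P2) $\|z^{k+1}-z^i\|^2\le\|z^k-z^i\|^2+b(r_i+1/m)$ *for* $0\le i\le k<m$;

(P3) $r_m\le b(r_k+\|z^k-z^m\|)$ *for* $0\le k<m$.

*Then $r_m\le2b^2m^{-\theta_n}$, where $\theta_n=2^{-120000n}$.*

*Proof.* Put $\ell=40000n$ and $M=\lfloor m^{4^{-\ell}}\rfloor$. We first prove that

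$$r_m\le4b^2\sqrt{\ell/M}.\tag{3.5}$$

This is clear for $M=1$, so let $M\ge2$. Put $h_i=M^{4^{\ell-i}}$ for $0\le i\le\ell$. Then $h_0\le m$, $h_i=h_{i+1}^4$ and $h_\ell=M$.

For each $i<\ell$, (P1) provides an integer $t_i\in[m-h_i,\,m-h_{i+1})$ with

$$r_{t_i}\le b(h_i-h_{i+1})^{-1/2}\le2b\,h_{i+1}^{-2}.$$

Set $t_\ell=m$ and $p_i=z^{t_i}$. If $i<j<k$, then $t_k-t_j\le h_{i+1}$ and $1/m\le h_{i+1}^{-2}$. Summing (P2) from $t_j$ to $t_k-1$, with reference point $z^{t_i}$, gives

$$\|p_i-p_k\|^2-\|p_i-p_j\|^2\le h_{i+1}\cdot3b^2h_{i+1}^{-2}\le3b^2/M.$$

By Lemma 3.1, $\|p_j-z^m\|\le b\sqrt{3\ell/M}$ for some $j<\ell$. Since $r_{t_j}\le2b/M^2$, (P3) gives (3.5).

Now $M\ge\frac12m^{4^{-\ell}}$, and $\min\{1,s\}\le s^{1/\ell}$ for $s>0$. Since $r_m\le b$, we get

$$\frac{r_m}{b}\le\big(4b\sqrt{2\ell}\big)^{1/\ell}\,m^{-4^{-\ell}/(2\ell)}\le2b\,m^{-8^{-\ell}}.$$

Finally, $8^{-\ell}=\theta_n$. ∎

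*Proof of Theorem 3.1.* Let $S_k:x\mapsto w$ be the mapping defined by Steps 1–3 with the choices of iteration $k$ held fixed. Write $u$ and $v$ for the intermediate points.

*1. Estimates for one iteration.*

By (2.2) and (2.1), for every $z\in\mathbb R^n$,

$$\begin{aligned}
\|u-z\|^2&=\|x-z\|^2+(1-\beta_k)\big[\|\Phi_kx-z\|^2-\|x-z\|^2\big]-\beta_k(1-\beta_k)\|x-\Phi_kx\|^2,\\
\|w-z\|^2&\le\|u-z\|^2+\gamma_k\big[\|v-Fz\|^2-\|Fu-Fz\|^2\big]-\gamma_k(1-\gamma_k\|F\|^2)\|v-Fu\|^2.
\end{aligned}\tag{3.6}$$

The coefficients $\beta_k(1-\beta_k)$ and $\gamma_k(1-\gamma_k\|F\|^2)$ are at least $\kappa^2$. Moreover, $|g_{B,Q}(Fu)-g_{B,Q}(Fx)|\le K\|x-\Phi_kx\|$. Together with (2.3), this shows that

$$K^{-1}r(x)\le\|x-\Phi_kx\|+\|v-Fu\|\le Kr(x).$$

For $z=\bar u$, both square brackets in (3.6) are nonpositive by Lemma 2.2(a). Hence $\|u-\bar u\|\le\|x-\bar u\|$ and

$$\|S_kx-\bar u\|^2\le\|x-\bar u\|^2-K^{-1}r(x)^2,\qquad\|S_kx-x\|\le Kr(x).\tag{3.7}$$

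Let $\mathcal B$ be the closed ball with center $\bar u$ and radius $R$. For $x,z\in\mathcal B$ we have $u\in\mathcal B$ and $r(z)\le KR$. By (2.4), both square brackets in (3.6) are then at most $KRr(z)$. Thus

$$\|S_kx-z\|^2\le\|x-z\|^2+KRr(z)\qquad(x,z\in\mathcal B).\tag{3.8}$$

*2. The viscosity term.*

Both $T$ and $S_k$ map $\mathcal B$ into itself, so all $x^k$ and $w^k$ lie in $\mathcal B$. We may therefore assume $R>0$. By convexity,

$$\|x^{k+1}-z\|^2\le\|S_kx^k-z\|^2+4R^2\alpha_k\qquad(z\in\mathcal B).\tag{3.9}$$

Put $m=\lceil N^a/2\rceil$, so that $m\le N^a$. For $k\ge N-m$ we have $k+1\ge N/2$, and hence

$$\alpha_k\le2/(\kappa m).\tag{3.10}$$

*3. Conclusion.*

Put $z^k=x^{N-m+k}/R$ and $r_k=r(x^{N-m+k})/R\le K$. We check the hypotheses of Proposition 3.1 with $b$ depending only on $\kappa$ and $L$. Combining (3.7), (3.9) and (3.10) at $z=\bar u$ and summing gives (P1). Combining (3.8)–(3.10) at $z=x^{N-m+i}$ gives (P2). The Lipschitz continuity of $r$ gives (P3). Therefore $r(x^N)\le KRm^{-\theta_n}\le KRN^{-a\theta_n}$. ∎

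**Remark 3.1.** This proof needs (3.6) only at $x=x^k$. In Theorem 3.1, the second part of $(\gamma)$ may therefore be replaced by

$$\gamma_k\|F^*(v^k-Fu^k)\|^2\le(1-\kappa)\|v^k-Fu^k\|^2,$$

which can be checked without knowing $\|F\|$.

For affine problems, an induction on the dimension gives a better exponent.

**Theorem 3.2.** *In addition to the hypotheses of Theorem 3.1, suppose that $A$ and $B$ are affine and that $C$ and $Q$ are closed affine subspaces. Then*

$$r(x^N)\le K^nR\,N^{-a2^{-n}}\quad\text{for all }N\ge1.$$

*Proof.* Translate so that $\bar u=0$. Then $r$ is a seminorm and each $S_k$ is linear. By (3.7), there is $b\ge1$, depending only on $\kappa$ and $L$, such that for all $x$,

$$r(x)\le b\|x\|,\qquad\|S_kx\|^2\le\|x\|^2-r(x)^2/b,\qquad\|S_kx-x\|\le b\,r(x).\tag{3.11}$$

*1. Reduction to products.*

We claim that every seminorm and every sequence of linear maps satisfying (3.11) on an $n$-dimensional Euclidean space obey

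$$r(S_{t-1}\cdots S_0x)\le b_1^n(t+1)^{-2^{-n}}\|x\|\qquad(t\ge0),\tag{3.12}$$

where $b_1\ge1$ depends only on $b$.

Suppose that (3.12) holds in dimension $n$, and let $y^{k+1}=S_ky^k+f^k$ with $\|f^k\|\le\varphi$. Expand $y^m$ in terms of $y^0$ and the $f^k$, and apply (3.12) to each term. Since $\sum_{t=1}^mt^{-\theta}\le2m^{1-\theta}$ for $0<\theta\le1/2$, we obtain

$$r(y^m)\le b_1^n\,m^{-2^{-n}}\big(\|y^0\|+2m\varphi\big).\tag{3.13}$$

Apply this to the last $m=\lceil N^a/2\rceil$ iterations, with $f^k=\alpha_k(Tx^k-w^k)$. By (3.10) we may take $\varphi=KR/m$, and the theorem follows.

*2. Proof of (3.12) by induction on $n$.*

The cases $t<4$ hold if $b_1\ge2b$. Let $t\ge4$, $\|x\|=1$ and $z^k=S_{k-1}\cdots S_0x$. Choose a unit vector $e$ minimizing $r$ on the unit sphere, and put $d=r(e)$. By (3.11),

$$\|z^k\|\le\exp(-kd^2/(2b)).$$

For $n=1$ this gives $r(z^t)\le d\exp(-td^2/(2b))\le\sqrt{b/t}$, as required.

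Let $n>1$, and let $P$ be the orthogonal projection onto $e^\perp$. The restrictions of $r$ and $PS_k$ to $e^\perp$ satisfy (3.11), and

$$Pz^{k+1}=PS_k(Pz^k)+\langle z^k,e\rangle P(S_ke-e).$$

Put $m=\lfloor\sqrt t\rfloor\le t/2$ and $E=\exp(-td^2/(4b))$. For $k\ge t-m$ we have $\|z^k\|\le E$, and the last term above has norm at most $bdE$. Inequality (3.13) in dimension $n-1$ gives

$$r(z^t)\le r(Pz^t)+dE\le b_1^{n-1}m^{-2^{1-n}}(1+3bmd)E.$$

Since $md\le\sqrt t\,d$, the factor $(1+3bmd)E$ is bounded in terms of $b$ alone. Also $m\ge\frac12\sqrt{t+1}$. This proves (3.12) for a suitable $b_1$. ∎

Proposition 3.1 also applies to almost cyclic iterations for common fixed point problems.

**Corollary 3.1.** *Let $\nu\in(0,1)$. Consider finitely many mappings $T_i=(1-\nu)I+\nu U_i$ with a common fixed point $\bar u$, where each $U_i:\mathbb R^n\to\mathbb R^n$ is nonexpansive. Let $x^{k+1}=T_{i_k}x^k$, where every index occurs among any $s$ consecutive terms of $\{i_k\}$. Then*

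$$\max_i\|x^N-T_ix^N\|\le K_{\nu,s}\|x^0-\bar u\|\,N^{-\theta_n}\quad\text{for all }N\ge1,$$

*where $K_{\nu,s}$ depends only on $\nu$ and $s$.*

*Proof.* We may scale so that $\|x^0-\bar u\|=1$. By (2.2), all iterates lie within distance one of $\bar u$, and $\sum_k\|x^{k+1}-x^k\|^2\le\nu/(1-\nu)$. The function $\rho(x)=\max_i\|x-T_ix\|$ is $2$-Lipschitz, so

$$\rho(x^k)\le2\sum_{j=k}^{k+s-1}\|x^{j+1}-x^j\|.$$

These facts give (P1) and (P3) for $z^k=x^k$, $r_k=\rho(x^k)$ and $m=N$. Squaring $\|T_ix-z\|\le\|x-z\|+\rho(z)$ gives (P2). ∎

## 4 AN EXTREMAL EXAMPLE

We now show that the exponent of Theorem 3.2 is attained by the scheme of [2], with only $\beta_k$ varying in Steps 1–3.

**Theorem 4.1.** *Let $\{\alpha_k\}$ satisfy $(\alpha)$. If $a<1$, assume also that $\alpha_k\ge\kappa(k+1)^{-a}$. There are $c>0$ and $N_0$, depending only on $\kappa$ and $a$, with the following property.*

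*For all $n\ge1$ and $N\ge N_0$, there are a sequence $\{\beta_k\}\subset\{1/4,1/2\}$, a starting point and a problem satisfying Assumption 3.1 such that $R=1$, $A$ and $B$ are linear and $1$-inverse strongly monotone, $C$ and $Q$ are linear subspaces, and Algorithm 1 with steps* (I), *$\lambda=1$ and $\gamma_k=1/2$ gives*

$$r(x^N)\ge c\,N^{-a2^{-n}}.$$

**Example 4.1.** Suppose that $N^{a2^{-n}}\ge4$. Put $M=\lceil N^{a2^{-n}}\rceil$. For an integer $\Lambda\ge128$, to be chosen below, define

$$m_j=\Lambda\,2^{n-j+1}M^{2^{n-j}},\qquad\varepsilon_j=\frac{\pi}{2m_j}\qquad(0\le j\le n).$$

Then $m_0\ge N^a$, $m_j\ge2m_{j+1}$, $\varepsilon_n\le1/\Lambda$ and

$$\sum_{j=0}^{n-1}\frac{m_j}{m_{j+1}^2}\le\frac2\Lambda.\tag{4.1}$$

Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. Define the skew-symmetric matrices

$$J_i=\sum_{\substack{1\le j<n\\ j\equiv i\ (\mathrm{mod}\ 2)}}\varepsilon_j\big(e_{j+1}e_j^\top-e_je_{j+1}^\top\big)\quad(i=0,1),$$

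$$X=4(J_1-J_0),\qquad Y=2J_0-3J_1.$$

They satisfy

$$\tfrac34X+Y=-J_0,\qquad\tfrac12X+Y=-J_1.\tag{4.2}$$

Take $C=\mathbb R^n$, $\mathcal H_2=\mathbb R^n\times\mathbb R$, $Q=\mathbb R^n\times\{0\}$ and

$$A=X+16X^\top X,\qquad B(y,t)=\big(2(Y+16Y^\top Y)y,\,0\big),\qquad Fx=\big(x,\varepsilon_n\langle x,e_n\rangle\big).$$

Finally, let $x^0=e_1$, $T\equiv e_1$, $\tau=0$ and $\bar u=0$. Thus $R=1$.

*Proof of Theorem 4.1.* Assume first that $N^{a2^{-n}}\ge4$, and use Example 4.1. The constants $K$ in this proof depend only on $\kappa$. In particular, they do not depend on $\Lambda$.

*1. The data are admissible.*

For $Z\in\{X,Y\}$ we have $16\|Z\|\le1$. By skew-symmetry,

$$\|(Z+16Z^\top Z)x\|^2=\|Zx\|^2+256\|Z^2x\|^2\le2\|Zx\|^2.\tag{4.3}$$

Since $\langle(Z+16Z^\top Z)x,x\rangle=16\|Zx\|^2$, both $A$ and $B$ are $1$-inverse strongly monotone. Also $\|F\|^2\le3/2$, so $(\gamma)$ holds. Steps 1–3 become

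$$u^k=x^k-(1-\beta_k)Ax^k,\qquad w^k=u^k-\big(Y+16Y^\top Y+\tfrac12\varepsilon_n^2e_ne_n^\top\big)u^k.\tag{4.4}$$

*2. A comparison inequality.*

Each update in (4.4) has the form $x\mapsto x-Wx$ with $W=Z+D$, where $Z$ is skew-symmetric and $D$ is symmetric positive semidefinite. By (4.3), $4\|Wx\|^2\le\langle Dx,x\rangle$ in both cases. For any $x,y$,

$$2\langle Wx-Zy,x-y\rangle=2\langle Dx,x-y\rangle\ge\langle Dx,x\rangle-\langle Dy,y\rangle.$$

Expanding the square therefore gives, for any $y'$,

$$\begin{aligned}
\|(x-Wx)-(y'-Zy)\|^2&\le\|x-y'\|^2-\langle Dx,x\rangle+\langle Dy,y\rangle+2\|Wx-Zy\|^2+\|y-y'\|^2\\
&\le\|x-y'\|^2+\langle Dy,y\rangle+4\|Zy\|^2+\|y-y'\|^2.
\end{aligned}\tag{4.5}$$

*3. The choice of $\{\beta_k\}$.*

The assumption $N^{a2^{-n}}\ge4$ implies $2^n\le\log_2N$ and $2^{2^{n-1}}\le N^{a/4}$. Since $M\le2N^{a2^{-n}}$, we get

$$\sum_{j=1}^{n-1}m_j\le2m_1\le2\Lambda N^{3a/4}\log_2N.\tag{4.6}$$

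For large $N$ this is at most $N/2$. Divide the $N$ iterations into consecutive phases $0,\dots,n-1$. Phase $j\ge1$ has length $m_j$, and phase $0$ consists of the remaining initial iterations. Use $\beta_k=1/4$ in even phases and $\beta_k=1/2$ in odd phases.

Define unit vectors by $y^0=e_1$ and $y^{k+1}=\exp(J_i)y^k$, where $i$ is the parity of the current phase. In phase $0$, $y^k=e_1$. In phase $j\ge1$, $y^k$ rotates from $e_j$ to $e_{j+1}$ in their common plane. Hence $y^N=e_n$. Throughout phase $j$,

$$\max\big\{\|J_0y^k\|,\ \|J_1y^k\|,\ \varepsilon_n|\langle y^k,e_n\rangle|\big\}\le\varepsilon_{j+1},\qquad\|y^{k+1}-y^k-J_iy^k\|\le\varepsilon_{j+1}^2.\tag{4.7}$$

*4. The iterates stay close to $y^k$.*

Put $\Delta_k=\|x^k-y^k\|^2$. Apply (4.5) to the first update in (4.4) with $y=y'=y^k$. Then apply it to the second with $y=y^k$ and $y'=y^k-(1-\beta_k)Xy^k$. By (4.2) and (4.7), in phase $j$,

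$$\|w^k-y^k-J_iy^k\|^2\le\Delta_k+K\varepsilon_{j+1}^2.$$

Since $\|w^k-y^{k+1}\|\le2$, the last estimate in (4.7) gives

$$\|w^k-y^{k+1}\|^2\le\Delta_k+K\varepsilon_{j+1}^2.$$

In phase $0$ we have $Tx^k=y^{k+1}$, so

$$\Delta_{k+1}\le(1-\alpha_k)(\Delta_k+K\varepsilon_1^2),\qquad\Delta_0=0.$$

It follows that $\Delta_k\le KN^a\varepsilon_1^2\le Km_0\varepsilon_1^2$ up to the end of this phase. For $a=1$ this is obtained by summation. For $a<1$ it is obtained by induction from $\alpha_k\ge\kappa N^{-a}$.

In phase $j\ge1$, convexity gives $\Delta_{k+1}\le\Delta_k+K\varepsilon_{j+1}^2+4\alpha_k$, where $\alpha_k\le KN^{-a}$. Summing and using (4.1) and (4.6), we obtain

$$\Delta_N\le\frac K\Lambda+K\Lambda N^{-a/4}\log_2N.$$

Choose first $\Lambda$ and then $N_0$ so that the right-hand side is at most $1/4$ for $N\ge N_0$. Then $\langle x^N,e_n\rangle\ge1/2$, and

$$r(x^N)\ge\operatorname{dist}(Fx^N,Q)\ge\frac{\varepsilon_n}2=\frac{\pi}{8\Lambda M}\ge\frac1{8\Lambda}N^{-a2^{-n}}.$$

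*5. The remaining dimensions.*

Enlarge $N_0$ so that $N_0^a\ge16$. If $N^{a2^{-n}}<4$, let $n'\ge1$ be the largest integer with $N^{a2^{-n'}}\ge4$. Then $n'<n$ and $N^{a2^{-n'}}<16$. Use the example in dimension $n'$, and add $n-n'$ coordinates on which $A$ and $F$ vanish. This gives $r(x^N)\ge1/(128\Lambda)$. The theorem follows with $c=1/(128\Lambda)$. ∎

**Corollary 4.1.** *Let $\{\alpha_k\}$ be as in Theorem 4.1. Let $\mathcal W(N,n)$ be the supremum of $r(x^N)$ over all problems and runs covered by Theorem 3.1 with these weights and $R\le1$. Then, for all $n\geq1$ and $N\ge N_0$,*

$$c\,N^{-a2^{-n}}\le\mathcal W(N,n)\le K\,N^{-a2^{-c_0n}}.$$

*In particular, $\mathcal W(N,n_N)\to0$ if $n_N\le(2c_0)^{-1}\log_2\log_2N$ for large $N$, whereas $\mathcal W(N,n)\ge c/2$ whenever $N\ge N_0$ and $n\ge\log_2\log_2N$.*

*Proof.* Combine Theorems 3.1 and 4.1 and substitute the stated dimensions. ∎

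## 5 CONCLUSION

For consistent monotone Lipschitz split problems with an unknown in $\mathbb R^n$, the last iterate of Algorithm 1 has a uniform polynomial residual bound, however the parameters vary within the stated conditions. For viscosity weights of order $k^{-a}$, and with $a=1$ for the method without viscosity, the optimal exponent is $a2^{-\Theta(n)}$. For affine problems it is exactly $a2^{-n}$.

These are worst-case statements about the residual; they do not bound the distance to $\Omega$. Our value of $c_0$ is too large for numerical use. We do not know whether the exponent $a2^{-n}$ also holds for nonlinear problems.
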